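# Low-dimensional Adversarial Perturbations that Fool Every Input

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the budget that a low-dimensional attacker needs in order to move *every* point out of a compact decision-region in $\mathbb R^d$. Let $R$ be the radius of the ball with the same volume as the region. A theorem of Dohmatob, Guo and Goibert (2022) asserts that one direction and a budget of $4R$ give fooling rate $1$. First, we show that this fails for every $d\ge2$, and that no multiple of $R$ suffices. We then prove that $(1+o(1))\log_2d$ random directions do suffice, with the asymptotically optimal budget $(1+o(1))R$, for all data distributions at once. Geometrically, if $k\ge\log_2(4d)$, a set containing a translate of every $k$-dimensional unit disc has at least $\exp(-48d^2\ln d/2^k)$ times the volume of the unit ball. For $k\ge3\log_2d$, this gives the asymptotically sharp constant in Bourgain's theorem on $(d,k)$ Besicovitch sets. Finally, for smaller $k$, the fraction of points that survive the attack decays doubly exponentially in $k$.

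## 1 Introduction

Classifiers can often be fooled by perturbations confined to a few directions. A random subspace may be enough (Guo et al., 2019), and sometimes so is one vector, called a universal adversarial perturbation or UAP (Moosavi-Dezfooli et al., 2017).

Dohmatob, Guo and Goibert (2022), henceforth DGG, gave an explanation that uses only volume. They consider a compact decision-region with the volume of a ball of radius $R$. The theorem in their Section 6.2 bounds the fooling rate of the best direction from below. The bound is close to $1$ once the budget is a large multiple of $R/\sqrt d$, and it equals $1$ from budget $4R$ on.

We study how far this theorem can be improved at its upper end. The centre of a ball shows that fooling every point requires a budget of at least $R$. We ask whether some other shape requires much more. For one direction, some shapes do. For logarithmically many directions, none does.

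### 1.1 Main contributions

**– Subspaces of logarithmic dimension.** With budget $(1+o(1))R$, a random subspace of dimension $(1+o(1))\log_2d$ fools all points of the region simultaneously, with high probability (Theorem 3). The bound is explicit, and it assumes nothing about the boundary or the data. It implies that the ball has asymptotically the least volume among sets containing a unit $k$-disc in every direction, for $k\ge 3\log_2 d$ (Corollary 4).

**– Subspaces of smaller dimension.** For every $k\ge2$ and budgets $\varepsilon$ at least slightly above $R$, a typical subspace leaves at most a fraction $(R/\varepsilon)^{d2^k/16}$ of the region unfooled (Theorem 5).

**– A single direction.** We construct regions against which no direction has fooling rate $1$, for any prescribed ratio $\varepsilon/R$ (Theorem 6). In the plane, the construction is optimal up to a constant in the exponent.

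### 1.2 Literature overview

DGG apply the Riesz–Sobolev inequality to a perturbation drawn uniformly from a ball, and then use an estimate for perturbations of full length. Accounting for the short perturbations costs an additive $2^{-d}$. This is harmless at budgets of order $R/\sqrt d$, but it invalidates the claim of a fooling rate equal to $1$.

The obstruction is classical. Besicovitch (1928) constructed null sets containing a unit segment in every direction. Córdoba (1977) and Keich (1999) determined how small their neighbourhoods can be in the plane, and Wang and Zahl (2025) proved the Kakeya set conjecture in $\mathbb R^3$.

A set containing a unit $k$-disc in every direction is called a $(d,k)$ Besicovitch set. Such sets were shown to have positive volume for $(d,k)=(3,2)$ by Marstrand (1979), for $k>d/2$ by Falconer (1980), for $2^{k-1}+k\ge d$ with $k\ge2$ by Bourgain (1991), and for $(1+\sqrt2)^{k-1}+k>d$ by Oberlin (2010). These results leave the lower bound on the volume unspecified. Asymptotically sharp bounds are known over large finite fields (Ellenberg, Oberlin and Tao, 2010), but we know of none in $\mathbb R^d$.

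We do not enlarge the range of $k$ in which the volume is positive. Our contribution is the constant. Appendix B is an explicit version of Bourgain's argument, which combines the X-ray estimate of Drury (1983) and Christ (1984) with Fourier smoothing. It loses a factor $d^{6d}$. The new step, Proposition 1, removes this loss by an induction that is exact for the ball. It uses a sharp section inequality of Schneider (1985).

## 2 Preliminaries

**Notations.** $B_n$ is the closed unit ball of $\mathbb R^n$ and $\omega_n$ is its volume. For a subspace $V$, $B_V$ is its closed unit ball and $\Pi_V$ is the orthogonal projection onto it. $|A|$ denotes Lebesgue measure in the relevant affine subspace. Random directions, frames and subspaces have the rotation-invariant distribution. We use the standard estimates
$$\tfrac2n\,\omega_{n-1}\le\omega_n\le2\omega_{n-1},\qquad \omega_n\le(2\pi e/n)^{n/2}.\tag{1}$$

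### 2.1 Decision-regions and fooling rates

The decision-region under attack is a compact set $K\subset\mathbb R^d$, and
$$R=R(K):=(|K|/\omega_d)^{1/d}.$$
Given a subspace $V$ and a budget $\varepsilon>0$, a point $x$ *survives* if $x+\varepsilon B_V\subseteq K$. As in DGG, the fooling rate for data $X$ is
$$\mathrm{FR}(V;\varepsilon):=\mathbb P(X\text{ does not survive}\mid X\in K).$$
By *uniform data* we mean that $|K|>0$ and $X$ is uniform on $K$.

### 2.2 Perfect subspaces

**Definition.** A subspace $V$ is *$\varepsilon$-perfect* for $K$ if no point survives, that is, if $K$ contains no translate of $\varepsilon B_V$.

A perfect subspace has fooling rate $1$ for every data distribution, including one chosen after $V$ is known. By compactness, the subspaces that are not perfect form a closed set. Let $p_k(K;\varepsilon)$ be the probability that a random $k$-dimensional subspace is not $\varepsilon$-perfect. Let $W_{d,k}$ be the least constant such that
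$$p_k(K;\varepsilon)\le W_{d,k}\,(R(K)/\varepsilon)^d\quad\text{for all compact }K\subset\mathbb R^d\text{ and all }\varepsilon>0,\tag{2}$$
with $W_{d,k}=\infty$ if there is none. The ball shows that $W_{d,k}\ge1$.

## 3 Summary of main results

**High-level overview.** Suppose that $K$ contains $k$-discs in many directions. Project $K$ along a random line, and keep the points that lie under long chords. The resulting set contains $(k-1)$-discs in many directions. On average, its volume relative to the corresponding set for the ball is at most the *square* of the relative volume of $K$. A region slightly smaller than the ball would therefore lead, after a few projections, to an extremely small set that still contains many discs. Even a crude estimate rules this out.

| Subspace dimension | Budget | Outcome |
|---|---|---|
| $k=1$ | $tR$, any $t\ge1$ | A fraction $\exp(-O(d\,t^{d/(d-1)}))$ can survive in each direction |
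| $2\le k<d$ | $tR$, with $t^d\ge(d+1)^4$ | At most a fraction $t^{-d2^k/16}$ survives a typical subspace |
| $\log_2(4d)\le k<d$ | above $R\exp(48d\ln d/2^k)$ | Some subspace leaves no survivor |

**Some consequences.** For large $d$, take $k=\lceil\log_2(d\ln^2d)\rceil$ and $\varepsilon=Re^{49/\ln d}$. By Theorem 3, a random subspace is perfect with probability at least $1-e^{-d/\ln d}$.

For images with $d=3\cdot224^2$ coordinates, $34$ random directions and budget $1.01R$ give a perfect subspace with probability at least $1-e^{-700}$.

These budgets are much larger than the $R/\sqrt d$ needed to fool most uniform data. The ball shows that this is unavoidable when every point must be fooled.

## 4 Results for subspaces of logarithmic dimension

### 4.1 Warm-up: A lifting inequality and convex regions

The following inequality transfers any finite bound to higher dimensions and improves it.

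**Proposition 1 (Lifting).** *Let $1\le j<k<d$ and suppose $W_{d-j,k-j}<\infty$. For every compact $K\subset\mathbb R^d$ and $\varepsilon>0$,*
$$p_k(K;\varepsilon)\le W_{d-j,k-j}\,(R/\varepsilon)^{d(j+1)}.\tag{3}$$
*Consequently, for $2\le k<d$,*
$$W_{d,k}\le\sqrt{W_{d-1,k-1}}.\tag{4}$$

For convex regions, the induction can start at $k=1$.

**Corollary 2 (Convex regions).** *If $K$ is compact and convex and $1\le k<d$, then*
$$p_k(K;\varepsilon)\le\big(2^{2^{1-k}}R/\varepsilon\big)^d.$$

Both statements are proved in Appendix A.

### 4.2 Main result for general compact regions

Without convexity, $W_{d,1}=\infty$ (Section 6), and we start the induction at logarithmic dimension.

**Theorem 3 (Perfect subspaces).** *Let $m,k,d$ be integers with $\log_2(4d)\le m\le k<d$. For every compact $K\subset\mathbb R^d$ and $\varepsilon>0$,*
$$p_k(K;\varepsilon)\le\exp\!\Big(\frac{48\,d^2\ln d}{2^m}\Big)\Big(\frac R\varepsilon\Big)^{d(k-m+1)}.$$
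*In particular, an $\varepsilon$-perfect subspace of dimension $k$ exists whenever $\varepsilon>R\exp(48d\ln d/2^k)$.*

**Corollary 4 (Volume of Besicovitch sets).** *Let $\log_2(4d)\le k<d$. If a measurable set $E\subseteq\mathbb R^d$ contains a translate of $B_V$ for every $k$-dimensional subspace $V$, then*
$$|E|\ge\exp(-48\,d^2\ln d/2^k)\,\omega_d.$$

The unit ball is such a set. Hence, for $k\ge3\log_2d$, the infimum of the volumes of these sets is $(1-o(1))\omega_d$. The proofs are in Appendix B.

### 4.3 Matching examples

**The budget.** If $K$ is a ball and $\varepsilon<R$, all points within distance $R-\varepsilon$ of the centre survive every subspace. So the threshold in Theorem 3 is optimal up to the factor $\exp(48d\ln d/2^k)$, even for uniform data and unrestricted attacks.

**The failure probability.** Let $K=B_k\times rB_{d-k}$ with $0<r\le1$, and let $V_0=\mathbb R^k\times\{0\}$. Then $B_V\subseteq K$ whenever $\|\Pi_V-\Pi_{V_0}\|_{op}\le r$. The Grassmannian has dimension $k(d-k)$, so this event has probability at least $c_dr^{k(d-k)}$. Since $R^d$ is proportional to $r^{d-k}$, we get
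$$p_k(K;1)\ge c_d'R^{dk}.$$
Letting $r\to0$ shows that the exponent $d(k-m+1)$ cannot be raised above $dk$. With $m=\lceil3\log_2d\rceil$, it is therefore asymptotically optimal when $k/\log d\to\infty$.

## 5 Results for subspaces of smaller dimension

Below logarithmic dimension, we can still show that the surviving set is extremely small.

**Theorem 5 (Doubly exponential decay).** *Let $2\le k<d$, let the data be uniform on a compact set $K$, and suppose that $T:=(\varepsilon/R)^d\ge(d+1)^4$. With probability at least $1-2T^{-1/4}$, a random $k$-dimensional subspace $V$ satisfies*
$$\mathrm{FR}(V;\varepsilon)\ge1-T^{-2^k/16}.$$

The hypothesis asks only that $\varepsilon\ge(1+O(\ln d/d))R$. See Appendix C for the proof.

**Remark.** A bound on the mean fooling rate cannot give this rate. In the second example of Section 4.3, replace $K$ by $2K$. On the same event, a fraction at least $2^{-d}$ survives. The mean of $1-\mathrm{FR}$ can thus be as large as $c_dT^{-k}$.

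## 6 Universal adversarial perturbations and Besicovitch sets

For uniform data, define the worst-case surviving fraction against the best direction by
$$\rho_d(t):=\sup_K\ \inf_{\|v\|=1}\big(1-\mathrm{FR}(\mathbb Rv;\,tR(K))\big).$$
The theorem of DGG asserts that $\rho_d(t)=0$ for $t\ge4$.

**Theorem 6 (One direction).** *There are absolute constants $c_1,c_2>0$ such that the following hold.*

*(A) For all $d\ge2$ and $t\ge1$, $\rho_d(t)\ge\exp(-c_1d\,t^{d/(d-1)})$.*

*(B) For $t\ge1$, $\rho_2(t)\le24\exp(-c_2t^2)$. Moreover, $\rho_3(t)$ decays faster than every power of $t$.*

*(C) If $\rho_d(t)$ decays faster than every power of $t$, then every compact subset of $\mathbb R^d$ containing a unit segment in each direction has Minkowski dimension $d$.*

Part (A) also applies to a fixed UAP, since an attacker who can use the whole segment $[-\varepsilon v,\varepsilon v]$ is at least as strong. Parts (A) and (B) give $\rho_2(t)=\exp(-\Theta(t^2))$ as $t\to\infty$. By part (C), repairing the theorem of DGG with a superpolynomially small error is at least as hard as the Minkowski form of the Kakeya conjecture in the same dimension. The proof is in Appendix D.

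## 7 Concluding remarks

Volume alone cannot guarantee a perfect attack along one direction. Along logarithmically many random directions it can, and the ball is then asymptotically the most resistant region.

Two questions are not settled here. We do not know whether the ball is *exactly* optimal in Corollary 4. We also do not know whether a number of directions independent of $d$ suffices in Theorem 3, as it does for convex regions. By (4), a bound $W_{n,k_0}\le e^{O(n)}$ for one fixed $k_0$ would give budget $(1+O(2^{-k}))R$ for all $k\ge k_0$.

# Appendix

## A Proof of Proposition 1: Lifting

### A.1 An auxiliary lemma

For a Borel set $A\subset\mathbb R^n$ of finite volume and a random $j$-dimensional subspace $U$, with $1\le j<n$, put
$$I_j(A):=\mathbb E_U\int_{U^\perp}|A\cap(y+U)|^{n+1}\,dy.$$

**Lemma 7 (Section inequality).** *We have $I_j(A)\le I_j(B_n)\,(|A|/\omega_n)^{j+1}$. Moreover, $I_1(B_n)=(n+1)\omega_n$.*

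This is due to Schneider (1985) for convex bodies. For the general case, see Gardner (2007) and Dann, Paouris and Pivovarov (2016). We recall the classical proof for $j=1$, which is the only case needed for Corollary 4 and for Theorem 3 with $m=k$.

*Proof for $j=1$.* For a direction $\theta$ and $y\in\theta^\perp$, let $S=\{s:y+s\theta\in A\}$. Polar coordinates give
$$|A|^2=\frac{n\omega_n}2\,\mathbb E_\theta\int_{\theta^\perp}\iint_{S\times S}|s-s'|^{n-1}\,ds\,ds'\,dy.$$
The map $s\mapsto|S\cap(-\infty,s]|$ is $1$-Lipschitz and sends Lebesgue measure on $S$ to Lebesgue measure on $[0,|S|]$. So the inner double integral is at least $2|S|^{n+1}/(n(n+1))$, with equality for intervals. Therefore $I_1(A)\le(n+1)|A|^2/\omega_n$, with equality for the ball. ∎

### A.2 Proof of Proposition 1

By scaling, take $\varepsilon=1$. Generate $V$ as $U\oplus V'$, where $U$ is a random $j$-dimensional subspace and $V'$ is a random $(k-j)$-dimensional subspace of $U^\perp$. Let $p_U$ be the conditional probability, given $U$, that $K$ contains a translate of $B_V$.

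For $0<s<\omega_j$, set
$$K_{U,s}:=\{y\in U^\perp:|K\cap(y+U)|\ge s\}.$$
This set is compact, because the section volumes of a compact set are upper semicontinuous. The corresponding set for $B_d$ is the ball of radius $r(s)$, where $\omega_j(1-r(s)^2)^{j/2}=s$.

Suppose $x+B_V\subseteq K$, and let $z\in r(s)B_{V'}$. The section of $K$ by $x+z+U$ contains a $j$-dimensional ball of radius $\sqrt{1-r(s)^2}$. Hence
$$\Pi_{U^\perp}x+r(s)B_{V'}\subseteq K_{U,s}.$$
Applying (2) inside $U^\perp$ gives
$$p_U\,\omega_{d-j}\,r(s)^{d-j}\le W_{d-j,k-j}\,|K_{U,s}|.$$
Multiply by $(d+1)s^d$ and integrate over $0<s<\omega_j$. The layer-cake formula, applied to both sides, yields
$$p_U\,I_j(B_d)\le W_{d-j,k-j}\int_{U^\perp}|K\cap(y+U)|^{d+1}\,dy.$$
Averaging over $U$ and using Lemma 7 proves (3). For (4), take $j=1$ and use $p\le\sqrt p$ for $p\in[0,1]$. ∎

### A.3 Proof of Corollary 2

Let $W^{\rm cvx}_{n,k}$ be the constant in (2) restricted to convex sets. If a convex $K\subset\mathbb R^n$ contains a translate of $[-\varepsilon\theta,\varepsilon\theta]$, then $[0,2\varepsilon\theta]\subseteq K-K$. The Rogers–Shephard (1957) inequality $|K-K|\le\binom{2n}n|K|$ gives
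$$p_1(K;\varepsilon)\,\omega_n(2\varepsilon)^n\le|K-K|\le4^n|K|.$$
Thus $W^{\rm cvx}_{n,1}\le2^n$.

The chord length of a convex set is concave on its projection. So for $j=1$ the sets $K_{U,s}$ are convex, and (4) holds for $W^{\rm cvx}$. Applying it $k-1$ times gives $W^{\rm cvx}_{d,k}\le2^{d2^{1-k}}$. ∎

## B Proof of Theorem 3: General compact regions

### B.1 Proof idea

It suffices to bound $W_{n,k}$ explicitly for some $k$ near $\log_2n$, and then apply Proposition 1. We follow Bourgain's strategy. Averaging along one random direction makes the component at scale $\delta$ small, by a factor of order $\delta$ in squared $L^2$ norm. Repeated squaring along the remaining directions controls the supremum over translates, at a cost of only $\delta^{-1/2}$. The sum over scales then converges.

### B.2 Additional notations

Let $1\le m<n$, and let $\theta_1,\dots,\theta_m$ be a random orthonormal frame in $\mathbb R^n$. Put
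$$H_0=\mathbb R^n,\qquad H_j=\{\theta_1,\dots,\theta_j\}^\perp,\qquad Q=\sum_{j=1}^m[-\tfrac12,\tfrac12]\,\theta_j.$$
Given a Borel set $A\subset\mathbb R^n$ of finite volume and $a>0$, let $a_j=2^{-j/2}a$. Define $A_0=A$ and
$$A_j=\{y\in H_j:|A_{j-1}\cap(y+\mathbb R\theta_j)|\ge2a_j\}\quad(1\le j\le m).$$
Finally, for $0\le j\le m$, put
$$u_j=\frac{(n+1)\,|A_j|}{\omega_{n-j}\,a_j^{\,n-j}}.$$

### B.3 Auxiliary lemmas

**Lemma 8 (Repeated squaring).**

*(i) $\mathbb E\big[u_m^{2^{-m}}\big]\le u_0$.*

*(ii) If $\Pi_{H_m}x\notin A_m$, then $A$ occupies a fraction less than $5a$ of the cube $x+Q$.*

*Proof.* (i) Condition on $\theta_1,\dots,\theta_{j-1}$, and let $\nu=n-j+1=\dim H_{j-1}$. Markov's inequality and Lemma 7 give
$$\mathbb E|A_j|\le\frac{(\nu+1)|A_{j-1}|^2}{\omega_\nu(2a_j)^{\nu+1}}.$$
Since $a_{j-1}^2=2a_j^2$, this and (1) give
$$\mathbb E\,u_j\le\frac{\nu+1}{n+1}\cdot\frac{\omega_\nu}{2\omega_{\nu-1}}\,u_{j-1}^2\le u_{j-1}^2.$$
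By Jensen's inequality, $u_j^{2^{-j}}$ is a supermartingale, which proves (i).

(ii) Let $Z$ be uniform on $x+Q$, and put $Z_j=\Pi_{H_j}Z$. Then $Z_m\notin A_m$. If $Z\in A$, there is therefore some $j$ with $Z_{j-1}\in A_{j-1}$ and $Z_j\notin A_j$. Given $Z_j$, the point $Z_{j-1}$ is uniform on a unit segment of the line $Z_j+\mathbb R\theta_j$. So the $j$th event has probability at most $2a_j$. Finally, $\sum_j2a_j\le2a/(\sqrt2-1)<5a$. ∎

**Lemma 9 (All translates at once).** *Suppose $2^m\ge2n$. Let $f:\mathbb R^n\to[0,1]$ be square-integrable and $L$-Lipschitz, with $L\ge1$, and let $0<\lambda\le1$. The probability that $f$ has average at least $\lambda$ on some translate of $Q$ is at most*
$$(n+1)\sqrt L\,(10/\lambda)^{n+2}\,\|f\|_2^2/\omega_n.$$

*Proof.* Take $A=\{f>\lambda/4\}$ and $a=\lambda/10$. Then $|A|\le16\|f\|_2^2/\lambda^2$.

Suppose that $f$ has average at least $\lambda$ on $x+Q$. If $\|x'-x\|\le\lambda/(4L)$, its average on $x'+Q$ is at least $3\lambda/4$. So $A$ occupies a fraction at least $\lambda/2=5a$ of $x'+Q$. By Lemma 8(ii), $A_m$ contains a ball of $H_m$ of radius $\lambda/(4L)\ge a_m/L$.

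It follows that $u_m\ge L^{-n}$, and hence $u_m^{2^{-m}}\ge L^{-1/2}$. By Lemma 8(i) and Markov's inequality, this has probability at most $\sqrt L\,u_0$, which is at most the stated bound. ∎

For a Borel set $G\subset\mathbb R^n$ of finite volume, a direction $\theta$ and $\delta\ge0$, define
$$g_\delta(x):=\mathbb P(x+S\theta+\delta Z\in G),\tag{5}$$
where $S$ is uniform on $[-\frac12,\frac12]$ and $Z\sim N(0,I_n)$ is independent of $S$.

**Lemma 10 (Smoothing).** *Let $n\ge2$ and $\delta>0$. The function $g_\delta$ is $1/(2\delta)$-Lipschitz. For a random direction $\theta$ and $0\le\delta'\le\delta$,*
$$\mathbb E_\theta\|g_{\delta'}-g_\delta\|_2^2\le3\sqrt n\,\delta\,|G|.$$

*Proof.* For a unit vector $e$, we have $\partial_eg_\delta(x)=\delta^{-1}\mathbb E[g_0(x+\delta Z)\,Z\cdot e]$. Since $0\le g_0\le1$, this is at most $1/(\sqrt{2\pi}\,\delta)$ in absolute value.

Next, $\mathbb P(|\theta\cdot e|\le s)\le s\sqrt n$ for all $s\ge0$. For $n=2$ this follows from $\frac2\pi\arcsin s\le s$ on $[0,1]$. For $n\ge3$, the density of $\theta\cdot e$ is at most $\sqrt{n/(2\pi)}$. Consequently, for $\xi\ne0$,
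$$\mathbb E_\theta\Big(\frac{\sin(\xi\cdot\theta/2)}{\xi\cdot\theta/2}\Big)^2\le\int_0^1\mathbb P\Big(|\xi\cdot\theta|\le\frac2{\sqrt u}\Big)du\le\frac{4\sqrt n}{\|\xi\|}.$$
Also,
$$\big(e^{-\delta'^2\|\xi\|^2/2}-e^{-\delta^2\|\xi\|^2/2}\big)^2\le\min(1,\delta^2\|\xi\|^2/2)^2\le\delta\|\xi\|/\sqrt2.$$
The product of these two bounds is at most $3\sqrt n\,\delta$. Plancherel's theorem completes the proof. ∎

**Lemma 11 (A crude bound).** *If $k<n$ and $2^k\ge4n$, then $W_{n,k}\le n^{6n}$.*

*Proof.* The hypotheses force $n\ge6$. By scaling, it suffices to treat $\varepsilon=\sqrt n$. Let $G$ be a bounded open set containing $K$.

Put $m=k-1$. Draw a direction $\theta$ independently of the frame $\theta_1,\dots,\theta_m$. By rotation invariance, these $k$ vectors span a random $k$-dimensional subspace $V$. With $g_\delta$ as in (5), set
$$f_0=g_1,\qquad f_i=|g_{2^{-i}}-g_{2^{1-i}}|\quad(i\ge1).$$
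By Lemma 10 and the bound $\|g_1\|_2^2\le|G|$, each $f_i$ is $[0,1]$-valued and $2^i$-Lipschitz, and
$$\mathbb E_\theta\|f_i\|_2^2\le6\sqrt n\,2^{-i}|G|.$$
Let $q=2^{-1/(4(n+2))}$ and $\lambda_i=(1-q)q^i$. Then $\sum_{i\ge0}\lambda_i=1$ and $1-q\ge1/(6(n+2))$.

Suppose $x+\sqrt n\,B_V\subseteq K$. Then $x+Q+[-\frac12,\frac12]\theta\subseteq K$. Since $G$ is open, $g_\delta\to1$ on $x+Q$ as $\delta\to0$. Thus $\sum_if_i\ge1$ on $x+Q$, and some $f_i$ has average at least $\lambda_i$ there.

Apply Lemma 9 conditionally on $\theta$, and sum over $i$:
$$\begin{aligned}
p_k(K;\sqrt n)&\le\sum_{i\ge0}(n+1)\,2^{i/2}\,(10/\lambda_i)^{n+2}\cdot6\sqrt n\,2^{-i}\,\frac{|G|}{\omega_n}\\
&\le6\sqrt n\,(n+1)\,\big(60(n+2)\big)^{n+2}\,\frac{|G|}{\omega_n}\sum_{i\ge0}2^{-i/4}.
\end{aligned}$$
The last sum is less than $7$. For $n\ge6$, we have $42\sqrt n\,(n+1)\le n^4$ and $60(n+2)\le n^{7/2}$. Letting $|G|\downarrow|K|$ gives
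$$W_{n,k}\le n^{n/2}\cdot n^4\cdot n^{7(n+2)/2}=n^{4n+11}\le n^{6n}.\qquad∎$$

### B.4 Proof of Theorem 3

Let $k_0=\lceil\log_2(4d)\rceil$ and $n=d-k+k_0$. Then $k_0\le m$, $k_0<n\le d$ and $4n\le2^{k_0}<8d$. Lemma 11 gives $W_{n,k_0}\le d^{6d}$. Applying (4) $m-k_0$ times,
$$W_{d-k+m,\,m}\le\exp\big(6d\ln d\cdot2^{k_0-m}\big)\le\exp\big(48d^2\ln d/2^m\big).$$
If $m=k$, this is the claimed bound. Otherwise apply (3) with $j=k-m$. The last assertion of the theorem follows from the case $m=k$, where the bound is less than $1$. ∎

### B.5 Proof of Corollary 4

Let $G\supseteq E$ be open. Choose increasing compact sets $K_i\subseteq G$ whose interiors cover $G$. Each closed disc in $E$ lies in some $K_i$, so $p_k(K_i;1)\uparrow1$. Theorem 3 with $m=k$ gives
$$1\le\exp(48d^2\ln d/2^k)\,|G|/\omega_d.$$
Take the infimum over $G$. ∎

## C Proof of Theorem 5: Subspaces of smaller dimension

Scale so that $R=1$. Use the construction of Section B.2 with $n=d$, $m=k$, $A=K$ and $a=\varepsilon$, and let $V$ be the span of the frame.

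We have $u_0=(d+1)/T\le T^{-3/4}$. By Lemma 7, we also have $I_k(K)\le I_k(B_d)\le\omega_k^d\,\omega_d$. Lemma 8(i) and Markov's inequality show that, with probability at least $1-2T^{-1/4}$,
$$u_k\le T^{-2^{k-1}}\quad\text{and}\quad\int_{V^\perp}|K\cap(y+V)|^{d+1}dy\le T^{1/4}\omega_k^d\,\omega_d.\tag{6}$$

Suppose $x$ survives. Since $\sum_{j\ge1}a_j^2\le\varepsilon^2$, the box $x+\sum_{j=1}^k[-a_j,a_j]\theta_j$ lies in $K$. By induction on $j$, its projection onto $H_j$ lies in $A_j$. In particular, $\Pi_{V^\perp}x\in A_k$.

The surviving volume is therefore at most $\int_{A_k}|K\cap(y+V)|\,dy$. Hölder's inequality and (6) give
$$(1-\mathrm{FR}(V;\varepsilon))^{d+1}\le T^{1/4}\big(\omega_k|A_k|/\omega_d\big)^d.$$
By (1), $\omega_k\omega_{d-k}/\omega_d\le d^k\le T^{k/4}$. Also $|A_k|\le\omega_{d-k}\varepsilon^{d-k}u_k\le\omega_{d-k}Tu_k$. Hence, for $k\ge2$,
$$\omega_k|A_k|/\omega_d\le T^{k/4+1-2^{k-1}}\le T^{-2^k/8}.$$
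The result follows because $d\,2^k/8-1/4\ge(d+1)2^k/16$. ∎

## D Proof of Theorem 6: One direction

### D.1 Part (A): The construction

We start from a family of planar lines of the type used by Keich (1999). Let $N=\lceil(200t)^{d/(d-1)}\rceil$ and $\delta=2^{-N}/N$. For a binary sequence $b=(b_i)_{i\ge1}$ and $s\in[0,1]$, put
$$\ell_b(s)=\sum_{i\ge1}b_i2^{-i}(s-i/N),\qquad S_s=\{\ell_b(s):b\in\{0,1\}^{\mathbb N}\}+[0,\delta].$$
The slopes of the affine functions $\ell_b$ cover $[0,1]$.

Suppose $s\in[(j-1)/N,j/N]$ with $1\le j\le N$. Once $b_1,\dots,b_j$ are fixed, $\ell_b(s)$ lies in an interval of length
$$\sum_{i>j}2^{-i}(i-j+1)/N=3\cdot2^{-j}/N.$$
Since $\delta\le2^{-j}/N$, it follows that $|S_s|\le4/N$.

Take a $\frac12$-net of the unit sphere with at most $5^d$ points, and let $h=(d-1)^{-1/2}$. For each net point $w$, identify $w^\perp$ isometrically with $\mathbb R^{d-1}$. Consider the grid cubes $c+[0,h]^{d-1}$ that meet its unit ball. They lie in the ball of radius $2$, so their total volume is at most $2^{d-1}\omega_{d-1}$. Let $K$ be the union, over all these $w$ and $c$, of the compact sets
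$$\{s(w+c)+hy:\ s\in[0,1],\ y\in(S_s)^{d-1}\}.$$
Each set has volume at most $(4h/N)^{d-1}$. Using (1),
$$|K|\le5^d(8/N)^{d-1}\omega_{d-1}\le50^dN^{1-d}\omega_d.\tag{7}$$
By the choice of $N$, we have $tR(K)\le1/4$.

Every direction is parallel to $w+\xi$ for some net point $w$ and some $\xi\in w^\perp$ with $\|\xi\|\le1$. Write $\xi=c+h\alpha$ with $\alpha\in[0,1]^{d-1}$, and choose a line of slope $\alpha_i$ in the $i$th coordinate. Then, for some $x_0$, the set $K$ contains
$$\{x_0+s(w+\xi)+hz:\ s\in[0,1],\ z\in[0,\delta]^{d-1}\}.$$
Since $\|w+\xi\|\ge1$, the points with $s\in[\frac14,\frac34]$ survive budget $1/4$ in this direction. They have volume $\frac12(h\delta)^{d-1}$.

By (1), $\omega_{d-1}\le(5h)^{d-1}$. Together with the first inequality in (7), this shows that the surviving fraction is at least
$$\frac{2^{-N(d-1)}}{10\cdot200^{d-1}}\ge2^{-d(N+8)}.$$
Since $N\le200^2\,t^{d/(d-1)}+1$, part (A) follows. ∎

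### D.2 Part (B): Upper bounds

An *$r$-tube* is the $r$-neighbourhood of a unit segment, where $0<r\le1/24$. We use two known results.

- **Córdoba (1977).** In $\mathbb R^2$, let $M_rf(\theta)$ be the supremum of the averages of $|f|$ over $r$-tubes of direction $\theta$. Then $\mathbb E_\theta(M_rf(\theta))^2\le C\ln(1/r)\|f\|_2^2$.
- **Wang and Zahl (2025).** For all $\eta,\lambda>0$ there is $c>0$ with the following property. Consider $r$-tubes $\tau$ in the unit ball of $\mathbb R^3$ with $r$-separated directions, and measurable sets $Y_\tau\subseteq\tau$ with $|Y_\tau|\ge\lambda|\tau|$. Then $|\bigcup_\tau Y_\tau|\ge c\,r^\eta\sum_\tau|\tau|$.

The second statement extends to tubes in arbitrary position. Group the tubes by the grid cube of side $1/4$ that contains their midpoint. Each group lies in a unit ball, and these balls have bounded overlap.

Scale so that $tR=1/2$, and hence $|K|=\omega_d(2t)^{-d}$. Suppose that a fraction at least $\rho>0$ survives in every direction. Use (5) with $G=K$, and put $\delta=\rho/(48\sqrt d)$.

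The function $g_0$ equals $1$ on the surviving set. By Lemma 10 and Markov's inequality, $\|g_0-g_\delta\|_2^2<\rho|K|/4$ for at least three quarters of the directions. For each such direction, $g_\delta(x)>1/2$ at some point $x$.

With probability at least $3/4$, the point $x+S\theta+\delta Z$ lies in the tube $\tau$ of radius $r=2\sqrt d\,\delta=\rho/24$ around $x+[-\frac12,\frac12]\theta$. Its density is at most $\delta^{1-d}$. Hence
$$|K\cap\tau|\ge\delta^{d-1}/4\ge c_d|\tau|.$$

For $d=2$, Córdoba's inequality applied to $1_K$ gives $\ln(24/\rho)\ge c_2t^2$.

For $d=3$, a maximal $r$-separated set of these directions has at least $c\,r^{-2}$ elements. The Wang–Zahl inequality gives $|K|\ge c_\eta\rho^\eta$. Thus $\rho\le C_\eta t^{-3/\eta}$ for every $\eta>0$. ∎

### D.3 Part (C): The Kakeya conjecture

Suppose that a compact set $E$ contains a unit segment in every direction and has lower Minkowski dimension less than $d$. Then there are $\eta>0$ and arbitrarily small $\delta$ for which $K=E+\delta B_d$ satisfies $|K|\le\delta^\eta\le1$.

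In each direction, the ball of radius $\delta$ around the midpoint of the corresponding segment survives budget $1/2$. Put $t=1/(2R(K))$, so that $t\ge c_d\delta^{-\eta/d}$. Then
$$\rho_d(t)\ge\omega_d\delta^d\ge c_{d,\eta}\,t^{-d^2/\eta}$$
along a sequence of values of $t$ tending to infinity. So $\rho_d$ does not decay faster than every power of $t$. ∎
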